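# On the Number of Iterations in Subset Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

In subset teaching, the sample sets assigned to concepts are shortened in iterations, each of which models one more level of mutual reasoning between teacher and learner. The resulting parameter $\mathrm{STD}_{\min}$ is at most the VC-dimension (VCD) and at most the recursive teaching dimension (RTD), but the known proofs use a number of iterations that grows with the size of the concept class. We ask how many iterations are needed. Up to an additive constant, the answer is the radius $\rho$ of the largest Hamming ball contained in the class. During the first $\rho$ iterations, the worst-case sample size cannot decrease at all. A constant number of iterations later, it can be made at most VCD, at most RTD, and at most $\lceil(1+\varepsilon)\mathrm{STD}_{\min}\rceil$, where the constant depends only on $\varepsilon$. In particular, a fixed number of iterations achieves sample size VCD for every class whose teaching dimension is smaller than its domain. Over all classes, $\mathrm{VCD}+\Theta(1)$ iterations are necessary and sufficient. We also show that the dependence on $\varepsilon$ cannot be removed.

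## 1 Introduction

A teacher who knows the target concept can choose examples that identify it quickly. The classical teaching dimension (TD) counts the examples needed to rule out all other concepts [Shinohara and Miyano, 1991, Goldman and Kearns, 1995]. Fewer examples suffice if the learner anticipates the teacher's choices, and fewer still if both parties then anticipate the resulting shortcuts. Iterating this reasoning leads to the model of Balbach [2008] and to the subset teaching model of Zilles et al. [2011].

Mansouri et al. [2022] introduced a variant of subset teaching whose complexity, $\mathrm{STD}_{\min}$, is bounded by both VCD and RTD. Simon and Telle [2025] placed this parameter in a hierarchy of matching numbers. The bound by VCD has since gained in significance. Hanneke and Shaeiri [2026] and Benevides et al. [2026] found classes on which RTD and the no-clash teaching dimension of Kirkpatrick et al. [2019] are quadratic in VCD. Hence no batch model that is collusion-free in the sense of Goldman and Mathias [1996] admits a linear bound.

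The definition of $\mathrm{STD}_{\min}$ charges nothing for iterations, and its two upper bounds use them freely. The proof for RTD treats one concept per iteration. The proof for VCD combines sequences that remove one example from one sample set per iteration. At the other extreme, a single iteration gives TD, which is unbounded already for classes of VC-dimension one. It is therefore natural to ask how deep the mutual reasoning has to be. Does the sample size improve gradually, and must the depth grow with the class? To our knowledge, this question has not been studied.

We show that the improvement is abrupt, and that its timing is governed by the *inradius* $\rho$ of the class, the radius of the largest Hamming ball it contains. For $\rho$ iterations, some concept must keep all its examples. After $\rho+O(1)$ iterations, both upper bounds of Mansouri et al. are met, and the sample size is within any fixed factor $1+\varepsilon$ of what unlimited iteration can achieve, up to rounding. The inradius is at most VCD, and it is zero whenever TD is smaller than the size of the domain. If the domain exceeds VCD by a sufficiently large constant factor, then $\rho+11$ iterations suffice to reach VCD, while $\rho+2$ need not.

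The longer calculations are deferred to the appendix.

## 2 Preliminaries

Let $X$ be a set of $n\ge1$ instances. A *concept* is a subset of $X$, identified with its indicator function, and a *concept class* $\mathcal C$ is a non-empty set of concepts. We write $C\oplus x$ for the concept obtained from $C$ by flipping the label of $x$. A *sample set* for $C$ has the form $C|_V=\{(x,C(x))\mid x\in V\}$. It has *support* $V$ and *omits* the instances in $X\setminus V$. It is a *teaching set* for $C$ if no other concept in $\mathcal C$ is consistent with it.

A *teacher* $T$ assigns a sample set $T(C)$ to each $C\in\mathcal C$, and its *order* is $\mathrm{ord}(T)=\max_C|T(C)|$. We call $T$ *uniform* if its sample sets are pairwise distinct and all of the same size. The least order of a uniform teacher is denoted by $a(\mathcal C)$.

$\mathrm{TD}(\mathcal C)$ is the least order of a teacher that uses only teaching sets. $\mathrm{RTD}(\mathcal C)$ is the least $r$ for which $\mathcal C$ can be listed so that each concept has a sample set of size at most $r$ that is inconsistent with all later concepts. $\mathrm{VCD}(\mathcal C)$ is the largest size of a set of instances on which $\mathcal C$ realizes all labelings.

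**Definition 1 (Mansouri et al. [2022])** *A step from a teacher $T$ to a teacher $T'$ is valid if $T'(C)\subseteq T(C)$ for all $C\in\mathcal C$, and $T'(C)\not\subseteq T(C')$ for all distinct $C,C'\in\mathcal C$. A subset teaching sequence $(T_k)_{k\ge0}$ starts with $T_0(C)=C|_X$ and proceeds by valid steps. $\mathrm{STD}_{\min}(\mathcal C)$ is the least order of a teacher occurring in such a sequence.*

A valid step produces an *antichain teacher*, one whose sets for different concepts never contain one another. The step from an antichain teacher to itself is valid, so every finite sequence can be continued. We say that $T$ is *reachable in $k$ iterations* if $T=T_k$ in some subset teaching sequence. For the powerset of $X$, only $T_0$ is reachable. All other classes will be called *proper*.

We will use Theorems 18 and 19 and Observation 1 of Mansouri et al. in the following form.

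**Theorem 2 (Mansouri et al. [2022])** $a(\mathcal C)\le\mathrm{STD}_{\min}(\mathcal C)\le\min\{\mathrm{VCD}(\mathcal C),\mathrm{RTD}(\mathcal C)\}$.

It helps to view the subsets of $X$ as the vertices of a hypercube. The vertices consistent with $T(C)$ form a subcube, the *cube of $C$*, whose directions are the omitted instances. A step is valid exactly if the new cube of each concept contains its own old cube and does not contain the old cube of any other concept.

Logarithms are to base 2, $H$ is the binary entropy function, and $\Phi_d(n)=\sum_{i\le d}\binom ni$. We use the standard estimates $\Phi_d(n)\le(en/d)^d$ for $1\le d\le n$, $\Phi_{qn}(n)\le2^{H(q)n}$ for $q\le1/2$, and $\log\binom nk=nH(k/n)-O(\log n)$.

## 3 Subset Teaching with Few Iterations

**Definition 3** *$\mathrm{STD}^k_{\min}(\mathcal C)$ is the least order of a teacher for $\mathcal C$ that is reachable in $k$ iterations.*

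Thus $\mathrm{TD}=\mathrm{STD}^1_{\min}\ge\mathrm{STD}^2_{\min}\ge\cdots$, and for each class the sequence eventually equals $\mathrm{STD}_{\min}$. Each of these parameters obeys the three postulates of Mansouri et al. [2022].

**Proposition 4** *Let $k\ge1$. Then $\mathrm{STD}^k_{\min}$ does not increase when concepts are removed, does not decrease when the domain is restricted to a subset that keeps all concepts distinct, and is attained by antichain teachers.*

**Proof.** Valid steps remain valid on a subclass. A sequence on the restricted domain becomes a sequence on $X$ when $T_0$ is replaced, since $T_1$ still consists of teaching sets. The antichain property was noted above. $\square$

As an example, consider the class of all singletons and the empty concept. In the first iteration, each singleton can be reduced to its positive example, but the empty concept must keep all $n$ examples. In the second iteration, one negative example suffices for it. The empty concept had to wait because all its neighbors belong to the class.

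**Definition 5** *The inradius $\rho(\mathcal C)$ of a proper class $\mathcal C$ is the largest $r$ for which $\mathcal C$ contains all subsets of $X$ within Hamming distance $r$ of some concept.*

Clearly $\rho(\mathcal C)\le\mathrm{VCD}(\mathcal C)$, and every concept is within distance $\rho(\mathcal C)+1$ of a vertex outside $\mathcal C$. The ability to omit an instance spreads inward from these vertices.

**Lemma 6** *Let $\mathcal C$ be proper, let $G$ be a connected spanning subgraph of the hypercube, and let $\ell$ denote the distance in $G$ to the complement of $\mathcal C$. For each $C\in\mathcal C$, choose $x(C)$ such that $C\oplus x(C)$ is a neighbor of $C$ in $G$ with $\ell(C\oplus x(C))=\ell(C)-1$. Then the teacher that omits exactly $x(C)$ for each $C$ is reachable in $\max_C\ell(C)$ iterations.*

**Proof.** Let $C$ omit $x(C)$ in iteration $\ell(C)$. Before then, its cube is a single vertex and contains no other concept. In an iteration $k\ge\ell(C)$, the only other vertex of its cube is $P=C\oplus x(C)$. If $P\in\mathcal C$, then $\ell(P)\le k-1$, so the old cube of $P$ contains a vertex at distance $\ell(C)-2$ from the complement. That vertex is not in the cube of $C$. $\square$

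**Proposition 7** *Let $\mathcal C$ be proper. Then $\mathrm{STD}^k_{\min}(\mathcal C)=n$ if and only if $k\le\rho(\mathcal C)$.*

**Proof.** We claim that $T_k(C)=C|_X$ in every sequence, whenever the ball of radius $k$ around $C$ lies in $\mathcal C$. This holds for $k=0$. For $k\ge1$, induction shows that the old cube of each neighbor of $C$ is a single vertex. Hence $C$ cannot omit any instance. For the converse, apply Lemma 6 to the whole hypercube. $\square$

Our main result says that this is, up to a constant, the only source of delay.

**Theorem 8** *For every $\varepsilon\in(0,1]$ there is an integer $c(\varepsilon)$ such that every proper class $\mathcal C$, with $\rho=\rho(\mathcal C)$, satisfies*
$$\mathrm{STD}^{\rho+c(\varepsilon)}_{\min}(\mathcal C)\le\min\bigl\{\mathrm{VCD}(\mathcal C),\ \mathrm{RTD}(\mathcal C),\ \lceil(1+\varepsilon)\,\mathrm{STD}_{\min}(\mathcal C)\rceil\bigr\}.$$
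*Moreover, let $d=\min\{\mathrm{VCD}(\mathcal C),\mathrm{RTD}(\mathcal C)\}$. If $n\ge2500\,d$, then order at most $d$ is reachable in $\rho+11$ iterations, and in $7$ iterations if $\rho=0$.*

By Proposition 7, $\rho=0$ is equivalent to $\mathrm{TD}<n$. Also, a Hamming ball of radius $d<n$ has inradius and VC-dimension $d$. With $c_0=c(1)$, we obtain:

**Corollary 9** *There is an absolute constant $c_0$ with the following properties.*

1. *If $\mathrm{TD}(\mathcal C)<n$, then $\mathrm{STD}^{c_0}_{\min}(\mathcal C)\le\mathrm{VCD}(\mathcal C)$.*
2. *Over all classes of VC-dimension $d$, the worst-case number of iterations needed to reach order at most $d$ lies between $d+1$ and $d+c_0$.*

The hypothesis of the first statement holds, for instance, as soon as one instance is constant on $\mathcal C$ or duplicates another instance. The next two sections prove Theorem 8.

## 4 From One Omitted Instance to Many

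Lemma 6 lets every concept omit one instance, but a careless choice can block all further progress. For example, let $\mathcal C$ consist of all concepts avoiding a fixed instance. If every concept omits that instance, what remains is a powerset. We avoid such dead ends by choosing the graph $G$ suitably.

Partition $X$ into parts $X_0,X_1,X_2$ of size at least $\lfloor n/3\rfloor$, with indices taken modulo 3. Fix $t\ge1$ with $6t+2\le\lfloor n/3\rfloor$. In each $X_i$, choose a set $Y_i$ of $2t$ instances and $4t+2$ further instances
$$y_{i,b,w}\qquad(b\in\{0,1\},\ 0\le w\le2t),$$
called *markers*. Let $Y=Y_0\cup Y_1\cup Y_2$, and let $W$ consist of $Y$ and all markers, so that $|W|=18t+6$. Split each $X_i$ into two sets $X_{i,0},X_{i,1}$ such that $y_{i,b,w}\in X_{i,b}$ for all $b,w$.

An instance $x\in X_{i,b}$ is *open* at a vertex $C$ if $|C\cap X_{i+1}|\equiv b\pmod 2$, and *closed* otherwise. Flipping $x$ does not change its own status. Let $G$ consist of all edges $\{C,C\oplus x\}$ for which $x$ is open at $C$.

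Subgraphs that preserve distances up to an additive constant are known as additive spanners. For hypercubes, see Liestman and Shermer [1991] and Arizumi et al. [2008]. We need a spanner with an additional property concerning squares.

**Lemma 10**

1. *Vertices at Hamming distance $h$ have distance at most $h+2\min\{h,3\}$ in $G$.*
2. *Let $x\in X_i$ be open at $C$, and let $y\in X_{i+1}$ be closed at $C$. Then $\{C,C\oplus x\}$ is the only edge of $G$ in the square through $C$ with directions $x,y$.*

**Proof.** (1) Treat the parts on which the two vertices differ one after another. For $X_i$, first flip those differing instances that are open. Then flip an open instance $z\in X_{i+1}$, which opens the remaining ones. Flip these, and flip $z$ back. The last move is possible because the status of $z$ depends only on $X_{i+2}$. Each treated part costs two extra moves.

(2) Flipping $y$ closes $x$, so the other edge in direction $x$ is absent. Flipping $x$ does not affect $X_{i+2}$, so $y$ is closed at both $C$ and $C\oplus x$. Hence both edges in direction $y$ are absent. $\square$

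We use the freedom in choosing $y$ to record the number of positive labels in $Y_{i+1}$. As in the codes of Berger [1961], this number detects every set of label changes that all go in the same direction.

**Lemma 11** *Let $\mathcal C$ be proper, with inradius $\rho$. For each $C\in\mathcal C$ there are instances $x(C),y(C)$ and a set $Z(C)$ of size $t$ with the following properties.*

1. *If $x(C)\in X_i$, then $y(C)$ is a marker in $X_{i+1}$ and $Z(C)\subseteq Y_{i+1}$.*
2. *For every choice of subsets $U(C)\subseteq Z(C)$, the teacher that omits exactly $\{x(C),y(C)\}\cup U(C)$ for each $C$ is reachable in $\rho+9$ iterations, and in $5$ iterations if $\rho=0$.*
3. *If $x(C)\notin W$, then $C\oplus z\in\mathcal C$ for some $z\in\{y_{0,0,0},y_{0,1,0}\}$.*

**Proof.** Apply Lemma 6 to $G$. Exactly one of $y_{0,0,0},y_{0,1,0}$ is open at $C$. If flipping it leaves $\mathcal C$, choose it as $x(C)$. This ensures (3). By Lemma 10(1), after $\rho+7$ iterations, or after 3 if $\rho=0$, the cubes of the concepts are edges of $G$. These edges are distinct by the antichain property.

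Suppose $x(C)\in X_i$. Put $w=|C\cap Y_{i+1}|$, and let $y(C)$ be whichever of $y_{i+1,0,w}$ and $y_{i+1,1,w}$ is closed at $C$. In the next iteration, each $C$ omits $y(C)$. This is valid by Lemma 10(2), and the resulting squares are distinct.

Let $Z(C)$ be a set of $t$ instances of $Y_{i+1}$ on which $C$ is constant. It remains to show that omitting arbitrary sets $U(C)\subseteq Z(C)$ is a valid step. Suppose that the new cube of $C$ contains the square of $C'$, where $x(C')\in X_j$. Then
$$\{x(C'),y(C')\}\subseteq\{x(C),y(C)\}\cup U(C)\subseteq X_i\cup X_{i+1}.$$
Thus $\{j,j+1\}\subseteq\{i,i+1\}$ modulo 3, which forces $j=i$. It follows that $x(C')=x(C)$. Since $U(C)$ contains no marker, also $y(C')=y(C)$.

Consequently, $C$ and $C'$ have equally many positive labels in $Y_{i+1}$. They agree on $Y_{i+1}\setminus U(C)$, and $C$ is constant on $U(C)$, so they agree on $U(C)$ as well. Therefore their squares coincide, and $C'=C$. $\square$

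## 5 Bounds in Terms of Other Complexity Parameters

We first treat classes that are small relative to their domain. Here the sets $U(C)$ can be chosen to be pairwise distinct, and two more iterations complete the sequence. Assume $n\ge2500$, and use the construction of Section 4 with
$$u=\lfloor n/160\rfloor,\qquad t=2u.\tag{1}$$
Then $|W|+1\le n/2$. Since $\log(2er)\le r/160-1$ for $r\ge2500$, we also have
$$(2en/s)^s\le2^u\qquad\text{whenever }1\le s\le n/2500.\tag{2}$$

**Lemma 12** *Assume (1), and let $\mathcal C$ be a class with inradius $\rho$ and $|\mathcal C|\le2^u$. Let $M$ be a uniform teacher such that the support of each $M(C)$ avoids $W\cup\{x(C)\}$. Then $M$ is reachable in $\rho+11$ iterations, and in $7$ iterations if $\rho=0$.*

**Proof.** Since $\binom{2u}{u}\ge|\mathcal C|$, we can greedily choose pairwise distinct sets $U(C)\subseteq Z(C)$ of size $u$. Let $T$ be the corresponding teacher from Lemma 11, and put
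$$T'(C)=M(C)\cup C|_{Y\setminus(U(C)\cup\{x(C)\})}.$$
Then $M(C)\subseteq T'(C)\subseteq T(C)$.

If $T'(C)\subseteq T(C')$, then $U(C')\subseteq U(C)\cup\{x(C)\}$. The set $U(C')$ has at least two elements and lies in a single part, whereas $x(C)$ and $U(C)$ lie in different parts. Hence $U(C')=U(C)$ and $C'=C$. So the step from $T$ to $T'$ is valid.

If $M(C)\subseteq T'(C')$, then $M(C)\subseteq M(C')$, because the support of $M(C)$ avoids $Y$. Uniformity gives $C'=C$. So the step from $T'$ to $M$ is valid. $\square$

To find such a teacher $M$ of order VCD, we use the *interpolation degree* $\deg(\mathcal C)$. This is the least $d$ such that every function $\mathcal C\to\mathbb R$ is represented by a multilinear polynomial of degree at most $d$ in the labels $C(x)$. It cannot increase on passing to a subclass. The following facts are known [Gurvits, 1997, Smolensky, 1997, Samei et al., 2014].

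**Lemma 13** *We have $\deg(\mathcal C)\le\min\{\mathrm{VCD}(\mathcal C),\mathrm{RTD}(\mathcal C)\}$. If $\deg(\mathcal C)\le d$, then at most $\Phi_d(n-k)$ concepts in $\mathcal C$ are consistent with any sample set of size $k$.*

**Proof.** If $|V|>\mathrm{VCD}(\mathcal C)$, the indicator polynomial of some labeling of $V$ vanishes on $\mathcal C$. This expresses the monomial of $V$ by monomials of lower degree. For RTD, the indicators of the sample sets in its definition form a triangular basis of $\mathbb R^{\mathcal C}$. For the last statement, substitute the $k$ given labels and count the remaining monomials. $\square$

The next lemma shows that a uniform teacher can avoid any prescribed set of nearly half the instances. Its proof uses standard monomials, as in Anstee et al. [2002]. A related count over the whole domain appears in Simon and Telle [2025, Theorem 4.5].

**Lemma 14** *Let $\deg(\mathcal C)\le d$, and let $X'\subseteq X$ have size $n'\ge(n+d)/2$. Then $\mathcal C$ has a uniform teacher of order $d$ whose supports all lie in $X'$.*

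**Proof.** By Hall's theorem, it suffices to show that every non-empty $\mathcal F\subseteq\mathcal C$ realizes at least $|\mathcal F|$ sample sets of size $d$ over $X'$.

Number the instances, and order the subsets $A\subseteq X$ first by size and then by $\sum_{x_i\in A}2^i$. Let $m_A(C)=\prod_{x\in A}C(x)$. Let $\mathcal D$ consist of those $A$ for which $m_A$, as a function on $\mathcal F$, is not a linear combination of earlier monomials. These monomials form a basis, so $|\mathcal D|=|\mathcal F|$, and all members of $\mathcal D$ have size at most $d$.

The family $\mathcal D$ is closed under taking subsets. Indeed, if $A\notin\mathcal D$ and $B\supseteq A$, then multiplying the relation for $m_A$ by $m_{B\setminus A}$ expresses $m_B$ by earlier monomials.

By linear independence, $\mathcal F$ realizes at least $|\{A\in\mathcal D\mid A\subseteq V\}|$ labelings on any set $V$. Summing over all $V\subseteq X'$ of size $d$, the number of realized sample sets is at least
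$$\sum_{A\in\mathcal D,\ A\subseteq X'}\binom{n'-|A|}{d-|A|}\ \ge\sum_{A\in\mathcal D,\ A\subseteq X'}\Phi_{d-|A|}(n-n')\ \ge\ |\mathcal D|.$$
The first inequality uses $n'\ge(n-n')+d$ and $\binom{m+j}{j}\ge\Phi_j(m)$. The second follows by grouping the sets $B\in\mathcal D$ according to $A=B\cap X'$. $\square$

We still have to avoid the instance $x(C)$, which varies with $C$.

**Proposition 15** *Let $d\ge1$, $\deg(\mathcal C)\le d$, and $n\ge2500\,d$. Then order $d$ is reachable in $\rho(\mathcal C)+11$ iterations, and in $7$ iterations if $\rho(\mathcal C)=0$.*

**Proof.** Use the parameters (1). By Lemma 13 and (2), we have $|\mathcal C|\le2^u$. It therefore suffices to construct a teacher $M$ of order $d$ as in Lemma 12.

For $z\in\{y_{0,0,0},y_{0,1,0}\}$ and $b\in\{0,1\}$, let
$$\mathcal C_{z,b}=\{C\in\mathcal C\mid C(z)=b,\ C\oplus z\in\mathcal C\}.$$
Each non-empty class of this form has degree at most $d-1$. To see this, extend a function $f$ on $\mathcal C_{z,b}$ by zero to $\mathcal C$, and represent the extension by a polynomial $P$ of degree at most $d$. On $\mathcal C_{z,b}$, the function $f$ then equals $P|_{z=b}-P|_{z=1-b}$, which has degree at most $d-1$.

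Reserve four instances $r_{i,z,b}$ in each $X_i\setminus W$, and let $X_i'$ be the rest of $X_i\setminus W$. Then
$$|X_i'|\ge n/3-1-(12u+6)\ge31n/120-7.$$
As $n\ge2500\,d$, any two of the sets $X'_i$ together contain at least $(n+d)/2$ instances.

For the concepts with $x(C)\in W$, obtain $M$ from Lemma 14 on $X_0'\cup X_1'\cup X_2'$. By Lemma 11(3), the other concepts can be divided into groups indexed by $(i,z,b)$, whose members satisfy $x(C)\in X_i$ and $C\in\mathcal C_{z,b}$. For each non-empty group, apply Lemma 14 with degree $d-1$ on $X'_{i+1}\cup X'_{i+2}$, and add to each sample set the example for $r_{i+1,z,b}$.

All resulting sets have size $d$ and avoid $W\cup\{x(C)\}$. They are pairwise distinct, since the reserved instance, or its absence, identifies the group. $\square$

For larger classes, there are too few sets $U(C)$ to distinguish the concepts. They still separate the concepts well enough for the remaining instances to be omitted at random, in a constant number of large batches. The following two statements are proved in Appendix A.

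**Proposition 16** *For every $\eta\in(0,1/3]$ there are $c$ and $n_0$ such that every proper class over $n\ge n_0$ instances satisfies $\mathrm{STD}^{\rho(\mathcal C)+c}_{\min}(\mathcal C)\le a(\mathcal C)+\lceil\eta n\rceil$.*

**Lemma 17** *There is an absolute constant $\eta_0\in(0,1/3]$ such that, for all sufficiently large $n$, every class with $\deg(\mathcal C)\le d$ and $d\ge n/2500$ satisfies $a(\mathcal C)+\lceil\eta_0n\rceil\le d$.*

**Proof of Theorem 8.** A class with one concept reaches order 0 in one iteration. So let $|\mathcal C|\ge2$, and put $\sigma=\mathrm{STD}_{\min}(\mathcal C)$. Then $1\le\sigma\le d$. The explicit bounds in the theorem follow from Lemma 13 and Proposition 15.

For the general statement, we may assume that $n$ exceeds any bound depending only on $\varepsilon$. Below such a bound there are finitely many classes up to renaming instances, and each reaches order $\sigma$ after finitely many iterations. Since $\mathrm{STD}^k_{\min}$ is non-increasing in $k$, we may also prove the bounds $d$ and $\lceil(1+\varepsilon)\sigma\rceil$ separately.

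*The bound $d$.* If $n\ge2500\,d$, use Proposition 15. Otherwise use Lemma 17 and Proposition 16 with $\eta=\eta_0$.

*The bound $s=\lceil(1+\varepsilon)\sigma\rceil$.* Choose $K\ge2500$ with $(K/4)^\varepsilon\ge8e$. If $n<K\sigma$, Proposition 16 with $\eta=\varepsilon/K$ gives order at most $a(\mathcal C)+\lceil\varepsilon\sigma\rceil\le s$.

Now let $n\ge K\sigma$, and use the parameters (1). By Theorem 2 and (2),
$$|\mathcal C|\le\Phi_\sigma(2n)\le(2en/\sigma)^\sigma\le2^u.$$
At least $n/2$ instances lie outside $W\cup\{x(C)\}$, and $s\le2\sigma$. Hence the number of sample sets of size $s$ for $C$ over these instances is at least
$$\Bigl(\frac n{2s}\Bigr)^s\ge\Bigl(\frac n{4\sigma}\Bigr)^{(1+\varepsilon)\sigma}\ge\Bigl(\frac{2en}\sigma\Bigr)^\sigma\ge|\mathcal C|.$$
Choose distinct sample sets greedily and apply Lemma 12. $\square$

## 6 A Note on the Additive Constant

By Proposition 7, the order can drop below $n$ in iteration $\rho+1$. It need not become small in that iteration or the next. In particular, the constant 11 in Theorem 8 cannot be lowered to 2, for any value of the inradius.

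**Proposition 18** *Let $r\ge0$ and $L=2^{r+1}$. For every $n>r+1$ there is a class $\mathcal C$ with $\rho(\mathcal C)=r$ and $\mathrm{VCD}(\mathcal C)\le L+2r+1$ such that $\mathrm{STD}^{r+2}_{\min}(\mathcal C)>(n-r-1)/L-1$.*

**Proof.** Partition $X$ into $X'$ and $R$ with $|R|=r+1$, and let
$$\mathcal C=\{C\subseteq X\mid |C\cap X'|\le L+r+1,\ R\not\subseteq C\}.$$
The bound on VCD is immediate. Every concept is within distance $r+1$ of a superset of $R$. Every $A\subseteq X'$ with $|A|\le L+1$ is the center of a ball of radius $r$ in $\mathcal C$. Thus $\rho(\mathcal C)=r$.

Fix a subset teaching sequence. By the proof of Proposition 7, $T_r(A)=A|_X$ for all these centers $A$. If $|A|\le L$, then every $A\oplus x$ with $x\in X'$ is also such a center, so $T_{r+1}(A)$ omits no instance of $X'$. Its support is therefore one of only $L$ sets.

Suppose that $L(\mathrm{ord}(T_{r+2})+1)\le|X'|$. Then we can build a chain $\emptyset=A_0\subset\cdots\subset A_L$, where $A_{j+1}$ adds to $A_j$ one instance of $X'$ outside the supports of $T_{r+2}(A_0),\dots,T_{r+2}(A_j)$. For some $i<j$, the sets $T_{r+1}(A_i)$ and $T_{r+1}(A_j)$ have the same support. By construction, $A_j$ is consistent with $T_{r+2}(A_i)$. Hence $T_{r+2}(A_i)\subseteq T_{r+1}(A_j)$, a contradiction. $\square$

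The factor $1+\varepsilon$ in Theorem 8 is also needed. No fixed number of iterations attains $\mathrm{STD}_{\min}$ itself, even on classes of inradius zero. Let $p\in(0.22,0.23)$ be the solution of $H(p)=1-p$, the constant that governs antichain teachers for the powerset [Mansouri et al., 2022]. The following result is proved in Appendix B.

**Theorem 19** *Let $\mathcal C_n$ consist of all concepts over $n$ instances that avoid one fixed instance, so that $\rho(\mathcal C_n)=0$. For every fixed $k$, as $n\to\infty$,*
$$\mathrm{STD}_{\min}(\mathcal C_n)\le(p+o(1))\,n\qquad\text{and}\qquad\mathrm{STD}^k_{\min}(\mathcal C_n)\ge\bigl(p+(1-p)19^{-k}-o(1)\bigr)\,n.$$
*Consequently, the constant in Theorem 8 must satisfy $c(\varepsilon)>\log_{19}(1/\varepsilon)$.*

## 7 Conclusions

Subset teaching does not owe its efficiency to long chains of mutual reasoning. Apart from the time it takes to reach the center of the largest Hamming ball in the class, a constant number of iterations gives both known upper bounds and nearly the optimal sample size. Table 1 summarizes the results.

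The teachers constructed here rely on agreed conventions, such as the meaning of the markers. A cap on the number of iterations should therefore not be regarded as a safeguard against coding tricks.

Two quantitative questions remain. On large domains, the best additive constant for reaching VCD lies between 3 and 11. For general classes, our proof gives a very large value of $c(\varepsilon)$, while the lower bound is only logarithmic in $1/\varepsilon$.

| Iterations $k$ | Value of $\mathrm{STD}^k_{\min}$ |
|---|---|
| $k\le\rho$ | always $n$ |
| $\rho+1$ or $\rho+2$ | below $n$, but can be $\Omega(n)$ at fixed VCD |
| $\rho+11$ | at most $d=\min\{\mathrm{VCD},\mathrm{RTD}\}$, if $n\ge2500\,d$ |
| $\rho+c_0$ | always at most $\min\{\mathrm{VCD},\mathrm{RTD}\}$ |
| $\rho+c(\varepsilon)$ | always at most $\lceil(1+\varepsilon)\mathrm{STD}_{\min}\rceil$ |
| $\rho+j$, for any fixed $j$ | can exceed $\mathrm{STD}_{\min}$ by $\Omega(n)$ |

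Table 1: Subset teaching with $k$ iterations, for proper classes of inradius $\rho$ over $n$ instances.

## A Proof Details for Section 5

We begin with a double-counting argument that Mansouri et al. [2022] used for the powerset.

**Lemma 20** *If every sample set of size $k$ is consistent with at most $\binom nk$ concepts in $\mathcal C$, then $a(\mathcal C)\le k$. In particular, $a(\mathcal C)\le(p+o(1))n$ uniformly over all classes, and $a(\mathcal C)\le n/4$ for large $n$.*

**Proof.** Each concept has exactly $\binom nk$ sample sets of size $k$, so counting incidences verifies Hall's condition. The hypothesis holds whenever $2^{n-k}\le\binom nk$. For large $n$, this is true for $k=\lceil qn\rceil$ with any fixed $q\in(p,1/2)$. $\square$

**Proof of Lemma 17.** We will choose $\eta_0<1/2500$. If $d\ge0.3n$, the claim then follows from $a(\mathcal C)\le n/4$.

Otherwise $q=d/n$ lies in the compact interval $I=[1/2500,\,0.3]$. Strict concavity of $H$ gives $(1-q)H(q/(1-q))<H(q)$ on $I$. By uniform continuity, there are $\eta_0\in(0,1/2500)$ and $\gamma>0$ such that
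$$(1-q')H\Bigl(\frac q{1-q'}\Bigr)\le H(q')-\gamma\qquad\text{for all }q\in I\text{ and }q'\in[q-2\eta_0,\,q].$$
Put $k=d-\lceil\eta_0n\rceil$. Since $d/(n-k)\le3/7$, the entropy estimates with $q'=k/n$ give $\Phi_d(n-k)\le\binom nk$ for large $n$. Lemmas 13 and 20 now yield $a(\mathcal C)\le k$. $\square$

For the next proof, we need the local lemma of Erdős and Lovász [1975] in its asymmetric form [Molloy and Reed, 2002]. Consider finitely many events, each of probability at most $1/8$. Suppose each is mutually independent of all the others except for a collection whose probabilities sum to at most $1/4$. Then, with positive probability, none of the events occurs.

**Proof of Proposition 16.** Throughout, $n$ is sufficiently large in terms of $\eta$. Write $a=a(\mathcal C)\le n/4$. Choose $\alpha\in(0,1/100)$ so small that
$$\frac\alpha{12}\log\frac2\alpha+2H(19\alpha)<\frac\eta2\log\frac98.\tag{3}$$
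Apply Lemma 11 with $t=\lfloor\alpha n\rfloor$, and put $u=\lfloor\alpha n/12\rfloor$. Then $|W|+1\le19\alpha n$.

*Step 1: Random chains of sample sets.* Take a uniform teacher of order $a$. For each $C$, replace its examples over $W\cup\{x(C)\}$ by equally many new examples for $C$ outside this set, and call the result $M(C)$. The symmetric difference between $M(C)$ and the original set has size at most $38\alpha n$. As the original sets are distinct, any given sample set equals $M(C)$ for at most
$$\mu=\Phi_{38\alpha n}(2n)\le2^{2H(19\alpha)n}$$
concepts $C$.

Independently for each $C$, order the $n-a$ instances omitted by $M(C)$ uniformly at random, conditioned on the order beginning with $x(C)$, then $y(C)$, and then $u$ elements of $Z(C)$. The conditioning event has probability at least $n^{-2}((t-u)/n)^u\ge1/\kappa$, where
$$\kappa=n^2(2/\alpha)^u.$$
By (3), we have $\kappa\mu\le(9/8)^{\eta n/2}$. Let $S_j(C)$ be the sample set for $C$ that omits exactly the first $j$ instances in this order. Put $J=n-a-\lceil\eta n\rceil$, which exceeds $n/3$.

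*Step 2: Every sample set is rarely used.* Let $u+2\le j\le J$, let $S$ be a sample set of size $n-j$, and define
$$\lambda(S)=\sum_{C\in\mathcal C}\Pr[S_j(C)=S].$$
Each term is at most $\kappa/\binom{n-a}j$. A term is non-zero only if $C$ is consistent with $S$ and $M(C)\subseteq S$. Therefore
$$\lambda(S)\le\kappa\cdot\frac{\min\bigl\{2^j,\ \mu\binom{n-j}a\bigr\}}{\binom{n-a}j}.$$

If $j\le n/3$, then $\binom{n-a}j\ge(3n/(4j))^j$ gives $\lambda(S)\le\kappa\,(8j/(3n))^j$. The logarithm of this bound is convex in $j$, so its maximum on $[u,n/3]$ is attained at an endpoint. At $j=u$ the bound is at most $n^2(4/9)^u$. At $j=n/3$ it equals $\kappa(8/9)^{n/3}\le(8/9)^{\eta n/2}$.

If $j>n/3$, put $h=n-a-j\ge\eta n$. Since $n-j\le\frac89(n-a)$,
$$\lambda(S)\le\kappa\mu\,\frac{\binom{n-j}h}{\binom{n-a}h}\le\kappa\mu\,(8/9)^h\le(8/9)^{\eta n/2}.$$
In both cases, $\lambda(S)\le2^{-\gamma n}$ for some $\gamma>0$ that depends only on $\eta$.

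*Step 3: Making all steps valid.* Choose $\delta\in(0,1/2)$ with $2H(\delta/2)<\gamma$. Choose integers $u+2=j_0<\cdots<j_L=J$ with consecutive differences at most $\delta n$ and with $L\le2/\delta$. For each unordered pair of distinct concepts $C,C'$, let $B_{C,C'}$ be the event that, for some $l<L$,
$$S_{j_{l+1}}(C)\subseteq S_{j_l}(C')\qquad\text{or}\qquad S_{j_{l+1}}(C')\subseteq S_{j_l}(C).$$

Fix $C$ and its random order. If $B_{C,C'}$ occurs, then one of the sets $S_{j_l}(C')$ differs in at most $\delta n$ examples from one of $S_{j_0}(C),\dots,S_{j_L}(C)$. At most $(L+1)\Phi_{\delta n}(2n)$ sample sets have this property. By independence and Step 2,
$$\sum_{C'\ne C}\Pr[B_{C,C'}]\le(L+1)\,2^{2H(\delta/2)n-\gamma n}\le\frac18.$$
The event $B_{C,C'}$ is mutually independent of all events involving neither $C$ nor $C'$. By the local lemma, the orders can be chosen so that none of the events occurs.

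For this choice, every step from $S_{j_l}$ to $S_{j_{l+1}}$ is valid. By Lemma 11, the teacher $S_{j_0}$ is reachable in $\rho(\mathcal C)+9$ iterations. Hence $S_J$, which has order $a+\lceil\eta n\rceil$, is reachable in $\rho(\mathcal C)+9+\lfloor2/\delta\rfloor$ iterations. $\square$

## B Proof of Theorem 19

The upper bound on $\mathrm{STD}_{\min}(\mathcal C_n)$ follows from Lemma 20 and Proposition 16, since $\eta$ is arbitrary.

For the lower bound, we limit how much a single step can shorten the sample sets. The argument adapts Katona's [1974] proof of the set-pair inequality of Bollobás [1965] to labeled examples.

**Lemma 21** *Suppose the step from $T$ to $T'$ is valid for a class $\mathcal F$, with $|T'(C)|=s$ and $|T(C)|=s+g$ for all $C\in\mathcal F$. Then*
$$|\mathcal F|\le2^{s+1}\binom{n-\lceil g/2\rceil}{s}.$$

**Proof.** Choose $R\subseteq X$ uniformly at random, and order the $n$ examples in $R|_X$ uniformly at random. Let $E_C$ be the event that $T'(C)\subseteq R|_X$ and that all examples of $T'(C)$ precede all examples of $R|_X\setminus T(C)$.

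These events are pairwise disjoint. For $C\ne C'$, validity provides examples $e\in T'(C)\setminus T(C')$ and $e'\in T'(C')\setminus T(C)$. If both $E_C$ and $E_{C'}$ occurred, each of $e,e'$ would precede the other.

With probability $2^{-s}$, we have $T'(C)\subseteq R|_X$. Given this, with probability at least $1/2$, at least $\lceil g/2\rceil$ of the other examples in $T(C)$ also lie in $R|_X$. In that case, $R|_X\setminus T(C)$ has at most $n-s-\lceil g/2\rceil$ elements, and the order condition holds with probability at least $1/\binom{n-\lceil g/2\rceil}{s}$. The claim follows from $\sum_C\Pr[E_C]\le1$. $\square$

Now fix $k$ and a subset teaching sequence for $\mathcal C_n$. By the pigeonhole principle, there is a subclass $\mathcal F$ of size at least $2^{n-1}/(n+1)^k$ on which each of $T_1,\dots,T_k$ has constant size. Write these sizes as $\tau_1n,\dots,\tau_kn$, and put $\tau_0=1$. We claim that, for every $j<k$,
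$$\tau_j-p\le19(\tau_{j+1}-p)+o(1).\tag{4}$$

Let $\tau=\tau_{j+1}$. The claim is trivial if $\tau=1$. Otherwise, Lemma 21 and the inequality $\binom{n-h}s\le\binom ns(1-s/n)^h$ give
$$\frac{\tau_j-\tau}{2}\,\log\frac1{1-\tau}\le f(\tau)+o(1),\qquad\text{where }f(\tau)=\tau+H(\tau)-1.$$
The left side is non-negative, while $f$ is continuous and negative on $[0,p)$. Hence $\tau\ge p-o(1)>0.22$, which implies $\log(1/(1-\tau))>1/3$.

The function $f$ is concave, with $f(p)=0$ and $0<f'(p)=1+\log((1-p)/p)<3$. Thus $f(\tau)\le3(\tau-p)+o(1)$. It follows that $\tau_j-\tau\le18(\tau-p)+o(1)$, which proves (4).

Applying (4) $k$ times gives $1-p\le19^k(\tau_k-p)+o(1)$. Since $\mathrm{ord}(T_k)\ge\tau_kn$, this is the stated lower bound.

Finally, $(1-p)/p>3$. So whenever $\varepsilon\le19^{-k}$, we have $\mathrm{STD}^k_{\min}(\mathcal C_n)>\lceil(1+\varepsilon)\mathrm{STD}_{\min}(\mathcal C_n)\rceil$ for large $n$, and therefore $c(\varepsilon)\ge k+1$. Taking $k=\lfloor\log_{19}(1/\varepsilon)\rfloor$ completes the proof. $\square$
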